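# Two-Sided Randomization Can Destabilize a Marketplace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field analyses of marketplace experiments compare steady states. We ask whether a market under experimentation reaches its steady state at all. We extend the booking model of Johari, Li, Liskovich, and Weintraub to arbitrary occupancy time distributions and to interventions that change them. The steady state is always unique, but its stability depends on the design. With one occupancy distribution for control and another for treatment, customer-side randomization (CR) converges from every initial condition, and listing-side randomization (LR) is always locally stable. Two-sided randomization (TSR) can be unstable for any treatment fractions. This happens with exponential occupancy times, and it also happens with arbitrarily small interventions. TSR can even sustain a wave of sell-outs that keeps most listings occupied in a market whose steady state is nearly empty. We also find a sharp threshold. If no customer books with probability above $\pi/(1+\pi)\approx0.76$ when all listings are available, then the steady state is locally stable for every market balance and all occupancy distributions. No larger constant works.

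## 1. Introduction

We study whether an experiment can prevent a two-sided platform from settling down. Johari et al. (2022), henceforth JLLW, model a platform on which arriving customers book listings for a period of time. They show that the market converges to a unique steady state, and they evaluate experimental designs there. The CR design randomizes customers, and the LR design randomizes listings. The TSR design randomizes both, and applies the intervention only when a treated customer meets a treated listing.

In their model the length of a booking, which we call a *stay*, is exponential with a rate set by the listing. Many interventions change stays: weekly discounts, late checkout, and longer default contracts are examples. Under TSR, such an intervention makes the stay depend jointly on the customer and the listing, even if it depends on neither before the experiment or after a launch. JLLW leave this extension open. We show that it changes the behavior of the market qualitatively.

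For intuition, consider a listing type that runs short. Its customers spill over to other listings, and under logit choice these spillovers are reciprocal. When stays depend on the pair, a group of customers can use almost no capacity at the listings they prefer and a great deal at the listings they fall back on. Influence then runs in one direction, and shortages can travel around a loop.

Our contributions are as follows.

**A model with general stays.** In Section 3 we allow any finite-mean stay distribution for each customer-listing pair. The steady state is unique and depends on the stay distributions only through their means. Section 4 embeds experiments in this model.

**Stability of one-sided designs.** In Section 5.1 we prove global convergence when the customer determines the stay distribution, and local stability when the listing does.

**Instability of two-sided designs.** In Section 5.2 we show that every TSR design destabilizes some market that is stable under global control, global treatment, CR, and LR. Two types on each side and an arbitrarily small intervention suffice.

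**A sharp threshold.** In Section 5.3 we prove local stability whenever each customer's odds of booking in an empty market are at most $\pi$. TSR experiments can be unstable just above $\pi$.

**Long-run booking rates.** In Section 5.4 we show that the rates measured in a TSR experiment can differ from their steady-state values by an arbitrarily large factor, however long the experiment runs.

## 2. Related work

**Marketplace experiments.** TSR was introduced by JLLW and independently by Bajari et al. (2019); see also Masoero et al. (2026). Li et al. (2022) and Johari and Murthy (2026) compare one-sided designs. Chawla and Syrgkanis (2026) analyze a new TSR estimator at the steady state of the JLLW model, keeping exponential stays set by the listing. To our knowledge, this literature has not considered instability caused by the design.

**Many-server systems.** The closest precedent is Stolyar and Yudovina (2013). They study a freest-server routing rule on a tree with exponential service. Its fluid limit is globally stable with server-dependent rates and locally stable with customer-dependent rates, and it can be unstable when rates depend on both. Thus the idea that pair-dependent service can cause instability is theirs. Our setting has logit choice and arbitrary distributions, and the pair dependence arises solely from random assignment. We also obtain a sharp threshold and oscillations of large amplitude. Stolyar (2017) proves local stability of random routing with customer-dependent exponential service, in a model with packing constraints and no outside option.

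**Methods.** Our Lyapunov functional follows the use of relative entropy for delayed reaction networks (Lipták et al. 2018) and many-server queues (Atar et al. 2023). The uniqueness argument is the standard one of Yates (1995). Our exponential example borrows the idea of a resistor-capacitor network with gain above one (Epstein 1951).

## 3. A mean field model with general stays

**Listings and customers.** There are finitely many listing types $\theta$, with masses $\rho_\theta>0$, and finitely many customer types $\gamma$, with arrival rates $\lambda_\gamma>0$. Let $s_\theta$ be the available mass of type $\theta$.

**Customer choice.** Each pair has a weight $w_{\gamma\theta}\ge0$, equal to $\alpha_\gamma(\theta)v_\gamma(\theta)/\epsilon_\gamma$ in the notation of JLLW. The choice probability, the *hazard* at which an available listing is booked, and the booking rate are
$$p_{\gamma\theta}(s)=\frac{w_{\gamma\theta}s_\theta}{1+\sum_{\theta'}w_{\gamma\theta'}s_{\theta'}},\qquad h_{\gamma\theta}(s)=\frac{\lambda_\gamma w_{\gamma\theta}}{1+\sum_{\theta'}w_{\gamma\theta'}s_{\theta'}},\qquad q_{\gamma\theta}(s)=h_{\gamma\theta}(s)s_\theta .$$
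We do not normalize the total mass, since replacing $(\lambda,\rho,w)$ by $(c\lambda,c\rho,w/c)$ only rescales $s$. Zero weights in our examples can be replaced by sufficiently small positive ones.

**Dynamics.** A stay of a type $\gamma$ customer at a type $\theta$ listing has distribution $F_{\gamma\theta}$, tail $\bar F_{\gamma\theta}=1-F_{\gamma\theta}$, and finite mean $m_{\gamma\theta}$. The state evolves according to
$$s_\theta(t)=\rho_\theta-b_\theta(t)-\sum_\gamma\int_0^t\bar F_{\gamma\theta}(x)\,q_{\gamma\theta}(s(t-x))\,dx. \tag{1}$$
The *initial condition* $b_\theta(t)$ is the mass still occupied at time $t$ by stays that began before time $0$. It is continuous and nonincreasing, with $b_\theta(0)\le\rho_\theta$ and $b_\theta(\infty)=0$. When all stays are exponential with listing-dependent rates, (1) is the ODE of JLLW. All our results concern the mean field model (1).

### 3.1. Existence and uniqueness

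A *steady state* is a vector $s^*\ge0$ with $\rho_\theta-s^*_\theta=\sum_\gamma m_{\gamma\theta}q_{\gamma\theta}(s^*)$ for all $\theta$. All proofs are in Appendix A.

**Proposition 1.** *Equation (1) has a unique continuous solution with $0\le s(t)\le\rho$. There is a unique steady state $s^*$. It is positive and depends continuously on $(\lambda,\rho,w,m)$.*

### 3.2. Stability of the steady state

Let $G_{\gamma\theta}(z)=\int_0^\infty e^{-zx}\bar F_{\gamma\theta}(x)\,dx$. Linearizing at $s^*$ with the perturbation $s^*_\theta y_\theta e^{zt}$ gives
$$y_\theta+\sum_\gamma h_{\gamma\theta}G_{\gamma\theta}(z)(y_\theta-u_\gamma)=0,\qquad u_\gamma=\sum_{\theta'}p_{\gamma\theta'}y_{\theta'}, \tag{2}$$
where $h$ and $p$ are evaluated at $s^*$. A *root* is a complex number $z$ for which (2) has a solution $y\ne0$. The market is *linearly stable* if it has no root with $\operatorname{Re}z\ge0$. It is *unstable* if it has a root with $\operatorname{Re}z>0$.

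The next result relates these notions to trajectories. Let $b^*_\theta(t)=\sum_\gamma q_{\gamma\theta}(s^*)\int_t^\infty\bar F_{\gamma\theta}$ be the steady-state initial condition. With Erlang stays, which include exponential stays, the model is an ODE for the masses in each phase of a stay.

**Proposition 2.**

1. *In a linearly stable market, if $\sup_t|b-b^*|$ is small enough, then $\sup_t|s-s^*|=O(\sup_t|b-b^*|)$ and $s(t)\to s^*$.*
2. *In an unstable market with Erlang stays, $s(t)$ has no limit for Lebesgue-almost every initial state of the ODE.*
3. *An unstable market with deterministic stays remains unstable when they are replaced by Erlang stays with the same means and sufficiently many phases.*

## 4. Experiments: Designs and booking rates

**Treatment condition.** The intervention changes the weights from $w$ to $\tilde w$ and the stay distribution from $F_0$ to $F_1$. To isolate the effect of the design, we take $F_0$ and $F_1$ to be independent of types. Theorems 1 and 3(1) below also apply beyond this setting.

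**Designs.** Fractions $a_C$ of customers and $a_L$ of listings are treated. Each type splits into a control *group* and a treated group, such as $(\theta,0)$ and $(\theta,1)$. A pair of treated groups has parameters $(\tilde w,F_1)$, and every other pair has $(w,F_0)$. The experiment is thus a market as in Section 3, whose types are the groups. CR has $a_L=1$, and LR has $a_C=1$. We reserve the name TSR for $a_C,a_L\in(0,1)$.

**Booking rates.** Let $Q_{ij}(T)$ be the average rate over $[0,T]$ at which customers in condition $i$ book listings in condition $j$. Let $Q^*_{ij}$ be the corresponding rate at $s^*$. The estimators of JLLW are linear combinations of the $Q_{ij}(T)$, and their steady-state analysis rests on the limit $Q_{ij}(T)\to Q^*_{ij}$.

## 5. Analysis of stability

### 5.1. Theory: One-sided designs

**Theorem 1.**

1. *If $F_{\gamma\theta}$ depends only on $\gamma$, then the market is linearly stable, and $s(t)\to s^*$ from every initial condition.*
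2. *If $F_{\gamma\theta}$ depends only on $\theta$, then the market is linearly stable.*

Part 1 covers global control, global treatment, and CR. It also covers TSR when $F_0=F_1$, so the steady-state analysis of JLLW extends to any common stay distribution. Part 2 covers LR. With exponential stays, LR converges from every initial state by Theorem 1 of JLLW.

The proof of part 1 treats a customer who does not book as staying at the outside option, with the same stay distribution. The relative entropy of the enlarged system then decreases over time.

### 5.2. Theory: Two-sided designs

**Theorem 2.** *Fix any $a_C,a_L\in(0,1)$.*

1. *There is an unstable TSR experiment with four listing types, five customer types, $\tilde w\ge w$, and exponential $F_0$ and $F_1$.*
2. *For every $\delta>1$, there is an unstable TSR experiment with two listing types, two customer types, $w\le\tilde w\le\delta w$, and deterministic stays of length $1$ in control and length in $(1,\delta)$ in treatment.*

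In the market of part 1, global control, global treatment, CR, and LR all converge from every initial state. By Proposition 2, TSR converges from almost none. Part 2 shows that no bound on the size of the intervention protects all markets. The market in that example depends on $\delta$ and is nearly fully occupied.

### 5.3. A sharp threshold

Define
$$\Omega=\max_\gamma\sum_\theta w_{\gamma\theta}\rho_\theta .$$
Then $\Omega/(1+\Omega)$ is the largest probability with which any customer books when all listings are available. In an experiment, $\Omega$ is computed from the groups. It is at most the larger of its values under global control and global treatment.

**Theorem 3.**

1. *If $\Omega\le\pi$, then the market is linearly stable, for all arrival rates and all stay distributions $F_{\gamma\theta}$.*
2. *For every $\Omega_0>\pi$, there is an unstable TSR experiment with $\Omega<\Omega_0$, $\tilde w\ge w$, and deterministic $F_0$ and $F_1$.*

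The condition does not involve market balance or the number of types. It holds with a wide margin in the homogeneous benchmark of JLLW, where $\Omega<0.4$.

The constant comes from resonance. A heavily booked listing type with stays of fixed length responds strongly to fluctuations whose period is near that length. As its vacancy rate tends to zero, the peak response of that rate to a change in log hazard tends to $1/\pi$. Customers convert vacancy rates back into log hazards with gain at most $\Omega$. The proof shows that no mixture of stay distributions makes this loop stronger.

### 5.4. Long-run booking rates

One might hope that oscillations average out, so that $Q_{ij}(T)$ still approaches $Q^*_{ij}$. This can fail badly.

**Theorem 4.** *For every $\varepsilon>0$, there are a TSR experiment with $\tilde w\ge w$ and deterministic $F_0,F_1$, and an initial condition, with the following properties. In steady state, less than a fraction $\varepsilon$ of listings are occupied. Along the trajectory, the time average of the occupied fraction has limit inferior above $1/2$, and*
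$$\liminf_{T\to\infty}\,\big(Q_{00}(T)+Q_{10}(T)\big)>\frac{Q^*_{00}+Q^*_{10}}{\varepsilon}.$$

The listing types form a ring. When one sells out, its overflow sells out the next. By the time the wave returns, the first type has emptied and is ready to sell out again. In the same market, every CR experiment converges to its steady state from every initial condition.

## 6. Conclusion

When an intervention changes how long bookings last, a design can affect whether the market has a stable steady state. Randomizing only the side that determines stay length preserves local stability. So does any design in which booking odds are at most $\pi$. Outside these cases, stability has to be checked before steady-state bias formulas are used.

Our examples are built for proof and are not calibrated. In particular, Theorems 3(2) and 4 use extreme treatment fractions. We have not determined whether Theorems 1(2) and 3(1) can be strengthened to global convergence, or how long oscillations persist in a finite market.

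## Appendix A: Proofs

We often use Hurwitz's theorem: if analytic functions on a domain converge locally uniformly to a function that is not identically zero, then each zero of the limit is a limit of zeros. We apply it to determinants, after multiplying rows by nonzero factors.

### Proof of Proposition 1

Replace $s$ by its positive part inside $q$. Then $q$ is bounded and Lipschitz, so Picard iteration gives a unique continuous solution, and clearly $s\le\rho$. The function
$$s_\theta(t)+\sum_\gamma\int_0^tq_{\gamma\theta}(s(x))\,dx=\rho_\theta-b_\theta(t)+\sum_\gamma\int_0^tF_{\gamma\theta}(t-x)q_{\gamma\theta}(s(x))\,dx$$
is nondecreasing. Since $q_{\gamma\theta}=0$ when $s_\theta\le0$, the coordinate $s_\theta$ cannot become negative.

Steady states are the fixed points of $\Phi_\theta(s)=\rho_\theta/(1+\sum_\gamma m_{\gamma\theta}h_{\gamma\theta}(s))$. Brouwer's theorem gives one, and every fixed point is positive. The map $\Phi$ is nondecreasing. For $c>1$ we have $h(cs)\ge h(s)/c$, so $\Phi(cs)<c\Phi(s)$ in every coordinate. If $s,s'$ were fixed points with $c=\max_\theta s_\theta/s'_\theta>1$, then $s=\Phi(s)\le\Phi(cs')<cs'$, a contradiction. Continuity follows from uniqueness and compactness. This argument allows some means to be zero. ∎

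### Proof of Proposition 2

*Part 1.* Put $d=s-s^*$ and $K_{\theta\theta'}(x)=\sum_\gamma\bar F_{\gamma\theta}(x)\,\partial_{\theta'}q_{\gamma\theta}(s^*)$. Then
$$d+K*d=b^*-b+N,$$
where $|N|$ is bounded by the convolution of an integrable function with $|d|^2$. Linear stability says that $\det(I+\hat K(z))\ne0$ for $\operatorname{Re}z\ge0$, where $\hat K$ is the Laplace transform.

By the Paley–Wiener theorem (Gripenberg et al. 1990, Theorem 2.4.1), an integrable kernel with this property has an integrable resolvent. Hence there is a constant $C$ such that, for every $T$,
$$\sup_{[0,T]}|d|\le C\sup|b-b^*|+C\sup_{[0,T]}|d|^2,\qquad \limsup_{t\to\infty}|d|\le C\limsup_{t\to\infty}|d|^2 .$$
For small $\sup|b-b^*|$, the first inequality and continuity in $T$ give $\sup|d|\le2C\sup|b-b^*|$. The second then gives $d\to0$.

*Part 2.* Let $z$ be a root with $\operatorname{Re}z>0$ and solution $y$. For a pair whose phases have rate $r$, perturb the mass in phase $j$ by $q_{\gamma\theta}(y_\theta-u_\gamma)r^{j-1}/(z+r)^j$. These terms sum over $j$ to $q_{\gamma\theta}(y_\theta-u_\gamma)G_{\gamma\theta}(z)$. By (2), they change $s_\theta$ by $s^*_\theta y_\theta$, so they form an eigenvector of the Jacobian with eigenvalue $z$.

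If $s(t)$ converges, then so do the phase masses, and their limit is the unique equilibrium. By the center-stable manifold theorem (Shub 1987, Theorem III.7), orbits that stay sufficiently near this equilibrium lie in a $C^1$ manifold tangent to its center-stable subspace. That manifold has positive codimension. Every convergent orbit starts in one of its preimages under the flow at integer times, and these preimages are null sets.

*Part 3.* The steady state is unchanged, and the functions $G$ converge locally uniformly on $\operatorname{Re}z>0$. The determinant of (2) tends to $1$ as $z\to+\infty$, so Hurwitz's theorem applies. ∎

### Proof of Theorem 1

*Step 1: Linear stability.* Let $S=\operatorname{diag}(s^*)$ and $H_\gamma=\lambda_\gamma(\operatorname{diag}p_\gamma-p_\gamma p_\gamma^\top)$. Each $H_\gamma$ is positive semidefinite. Equation (2) reads
$$Sy+\sum_\gamma\operatorname{diag}(G_{\gamma\cdot}(z))H_\gamma y=0.$$
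Let $\operatorname{Re}z\ge0$, and write $c=zG(z)=1-\int e^{-zx}dF(x)$. Since $|1-c|\le1$, we have $\operatorname{Re}c\ge|c|^2/2$.

Suppose $F$ depends only on $\gamma$. At $z=0$, the matrix $S+\sum_\gamma m_\gamma H_\gamma$ is positive definite. For $z\ne0$, multiply by $zy^\dagger$, where $\dagger$ denotes conjugate transpose, and take real parts:
$$\operatorname{Re}z\;y^\dagger Sy+\sum_\gamma\operatorname{Re}c_\gamma\;y^\dagger H_\gamma y=0 .$$
All terms are nonnegative, so $c_\gamma H_\gamma y=0$ for every $\gamma$. Thus $zSy=0$ and $y=0$.

Suppose $F$ depends only on $\theta$. Put $H=\sum_\gamma H_\gamma$ and $v=Hy$. At $z=0$, multiplying by $v^\dagger S^{-1}$ gives $y^\dagger Hy+\sum_\theta m_\theta|v_\theta|^2/s^*_\theta=0$. So every $m_\theta v_\theta$ vanishes, and $y=0$. For $z\neq0$, multiply by $zv^\dagger S^{-1}$ and take real parts:
$$\operatorname{Re}z\;y^\dagger Hy+\sum_\theta\operatorname{Re}c_\theta\,|v_\theta|^2/s^*_\theta=0 .$$
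So every $c_\theta v_\theta$ vanishes, and again $y=0$.

For the remaining steps, assume $F_{\gamma\theta}=F_\gamma$.

*Step 2: Reduction to entire solutions.* An *entire solution* is a continuous function $s:\mathbb R\to[0,\rho]$ satisfying (1) with $b=0$ and the integral taken over $(0,\infty)$. Writing $p_{\gamma\theta}(t)=p_{\gamma\theta}(s(t))$, it satisfies
$$s_\theta'(t)=\sum_\gamma\lambda_\gamma\int\big[p_{\gamma\theta}(t-x)-p_{\gamma\theta}(t)\big]\,dF_\gamma(x). \tag{3}$$
For any solution of (1), $s+b$ is Lipschitz and $b\to0$. By Arzelà–Ascoli and dominated convergence, every sequence of translates $s(t_n+\cdot)$ with $t_n\to\infty$ has a subsequence converging locally uniformly to an entire solution. It suffices to show that $s^*$ is the only entire solution.

Entire solutions are positive. Indeed, (3) gives $s_\theta'\ge-Cs_\theta$. If $s_\theta(t)=0$, then $s_\theta$ vanishes at all earlier times, and the integral equation gives $s_\theta(t)=\rho_\theta$, a contradiction.

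*Step 3: A Lyapunov functional.* Extend $p_\gamma$ to a probability vector by including the outside option. Let $\mathrm{KL}$ denote relative entropy, put $p^*_\gamma=p_\gamma(s^*)$, and define
$$E(t)=\sum_\theta\Big[s_\theta\log\frac{s_\theta}{s^*_\theta}-s_\theta+s^*_\theta\Big]+\sum_\gamma\lambda_\gamma\int_0^\infty\bar F_\gamma(x)\,\mathrm{KL}\big(p_\gamma(t-x)\,\|\,p^*_\gamma\big)\,dx .$$
This function is nonnegative and bounded.

Fix $\gamma$, and abbreviate $p=p_\gamma(t)$ and $p'=p_\gamma(t-x)$. On the support of $p^*$, the vector $\log(p/p^*)$ equals $\log(s/s^*)$ plus a constant, where the outside coordinate of $\log(s/s^*)$ is taken to be zero. Therefore
$$\sum_\theta(p'_\theta-p_\theta)\log\frac{s_\theta}{s^*_\theta}+\mathrm{KL}(p\|p^*)-\mathrm{KL}(p'\|p^*)=-\mathrm{KL}(p'\|p).$$
Differentiating $E$ and using (3) gives
$$E'(t)=-\sum_\gamma\lambda_\gamma\int\mathrm{KL}\big(p_\gamma(t-x)\,\|\,p_\gamma(t)\big)\,dF_\gamma(x)\le0. \tag{4}$$

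*Step 4: Completing the proof.* The limit $E(-\infty)$ exists. A subsequential limit of translates with $t_n\to-\infty$ is an entire solution on which $E$ is constantly $E(-\infty)$. For that solution, (4) gives $p_\gamma(t-x)=p_\gamma(t)$ for $F_\gamma$-almost every $x$. By (3) it is constant, so it equals $s^*$. Hence $E(-\infty)=0$. The original entire solution therefore has $E\equiv0$ and equals $s^*$. ∎

### Proof of Theorem 2, part 1

We prescribe the steady state and then choose primitives that produce it. The constants $R,\tau_0>0$ are fixed in Step 3, and $\eta\to0$. The distributions $F_0$ and $F_1$ have rates $\tau_0$ and $\tau_1=\eta^{-9}$.

*Step 1: The market.* The listing types are $0,1,2,3$, and the customer types are $A,0,1,2,3$. Prescribe $s_{\theta,1}=\eta^{2\theta+2}$ and $\sum_\theta s_{\theta,0}=R$. The nonzero weights are as follows.

- Type $A$ has control and treatment weight $1$ everywhere, except that $\tilde w_{A3}=R/s_{3,1}$.
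- Type $0$ has $\tilde w_{00}=\eta/s_{0,1}$.
- Type $\theta\in\{1,2,3\}$ has $\tilde w_{\theta\theta}=1/s_{\theta,1}$ and $\tilde w_{\theta,\theta-1}=1/(\eta s_{\theta-1,1})$.

Choose $\lambda_A$ so that control customers of type $A$ have hazard $1/\eta$ on every listing. Treated customers of type $A$ then have hazard $(c+o(1))/\eta$ wherever their weight is $1$, with
$$c=\frac{a_C(1+R)}{(1-a_C)(1+2R)}.$$
Their hazard on $(3,1)$ is $O(\eta^{-9})$. For $\theta\ge1$, choose $\lambda_\theta$ so that treated customers of type $\theta$ have hazard $\eta^{-10}$ on $(\theta,1)$. Their hazard on $(\theta-1,1)$ is then $\eta^{-9}$.

In steady state, the mass of a group equals its available mass times the factor $1+\sum mh$. This factor is of exact order $1/\eta$ for all control groups and for $(\theta,1)$ with $\theta\ge1$. For $\theta\ge1$, the equation for $(\theta,1)$ determines $\rho_\theta$, and the equation for $(\theta,0)$ then gives $s_{\theta,0}=O(\eta^4)$.

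Set $s_{0,0}=R-\sum_{\theta\ge1}s_{\theta,0}$, which determines $\rho_0$. The equation for $(0,1)$ now requires a factor of exact order $\eta^{-3}$. Customers other than type $0$ contribute $O(1/\eta)$ to it, so a suitable $\lambda_0>0$ completes the construction.

*Step 2: The limiting equations.* We seek a solution of (2) with a common value $X$ on the control groups and values $V_\theta$ on the treated groups. The four control equations then coincide. Put $p=R/(1+R)$ and $p'=R/(1+2R)$. As $\eta\to0$, the linear forms $u_\gamma$ tend to

- $pX$ for control type $A$, and $p'(X+V_3)$ for treated type $A$;
- $0$ for treated type $0$, and $V_{\theta-1}$ for treated type $\theta\ge1$.

Here $G(z)=1/(z+\tau_i)$. Put $k=z+\tau_0$. Divide the equation for $(0,1)$ by its factor of order $\eta^{-3}$, and multiply the others by $\eta k$. Locally uniformly on $\operatorname{Re}z>0$, they converge to
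$$(1-p)X+c\big(X-p'X-p'V_3\big)=0,\qquad V_0=0,$$
$$V_\theta-pX+k(V_\theta-V_{\theta-1})=0\qquad(\theta=1,2,3).$$

*Step 3: An unstable root.* The first equation gives $X=gV_3$, where $g=cp'/(1-p+c(1-p'))$. The others give $V_3=p(1-\kappa^3)X$, where $\kappa=k/(1+k)$. A nonzero solution exists exactly when $pg(1-\kappa^3)=1$.

We have $pg<1$, and $pg\to1$ as $R\to\infty$. Fix $R$ with $pg>8/9$, so that $r=(1/(pg)-1)^{1/3}$ lies in $(0,1/2)$. Then $\kappa=re^{i\pi/3}$ is a solution, and $k=\kappa/(1-\kappa)$ has
$$\operatorname{Re}k=\frac{r(1/2-r)}{|1-\kappa|^2}>0 .$$
Take $\tau_0=\operatorname{Re}k/2$. By Hurwitz's theorem, for small $\eta$ there is a root near $k-\tau_0$. ∎

### Proof of Theorem 2, part 2

*Step 1: The market.* Write $a=a_C$, and choose $M$ with $M(1-a)(\delta-1)>\delta$. Listing types $1,2$ have mass $1$. Customer types $A,B$ have arrival rate $1/\eta$. The control weights are $\eta/\varepsilon$ times $(0,M)$ for $A$, and $\eta/\varepsilon$ times $(1,M)$ for $B$. The intervention multiplies the weights of $B$ by $\delta$ and changes the stay length from $1$ to $1+\varepsilon\kappa$.

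Put $\hat s=s/\varepsilon$ and $\hat h=\varepsilon h$. The steady-state equation for a listing group $g$ is $\hat s_g(\varepsilon+\sum m\hat h)=\rho_g$. It is smooth in all variables. At $\varepsilon=\eta=0$, the $\hat h$ are constants with a positive sum for each $g$. By the implicit function theorem, $\hat s$ extends smoothly and positively to that point. At $\varepsilon=0$ it does not depend on $\kappa$.

*Step 2: The limit $\varepsilon\to0$.* Set $z=2\pi i(1+\varepsilon\xi)$, and multiply (2) by $z/(2\pi i)$. Since $zG(z)=1-e^{-zm}$, the equations converge locally uniformly in $\xi$ to
$$y_g+\sum_\gamma(\xi+\kappa\chi_{\gamma g})\,\hat h_{\gamma g}\,(y_g-u_\gamma)=0 .$$
Here $\gamma$ runs over customer groups, and $\chi_{\gamma g}$ indicates a treated pair. Let $D(\xi,\kappa,\eta)$ be the matrix of this system. Its determinant is a real polynomial in $\xi$, and $\operatorname{Re}z=-2\pi\varepsilon\operatorname{Im}\xi$. It suffices to find $\kappa,\eta>0$ for which this polynomial is nonzero and has a nonreal zero.

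*Step 3: A nonreal zero.* At $\eta=0$ the matrix is diagonal, with entries
$$d_{10}=1+\xi,\qquad d_{11}=1+(1-a)\xi+a\delta(\xi+\kappa),$$
$$d_{20}=1+2M\xi,\qquad d_{21}=1+2M(1-a)\xi+aM(1+\delta)(\xi+\kappa).$$
Let $t=(2M(1-a)-1)/(aM(1+\delta))>0$. At $\xi=-1$ and $\kappa=1+t$, we have $d_{10}=d_{21}=0$ and $d_{11}d_{20}\ne0$.

Now take $\xi=-1+\eta x$ and $\kappa=1+t+\eta v$. All off-diagonal entries are $O(\eta)$. Only type $B$ links the two listing types. Up to $O(\eta^2)$, the block on the groups $(1,0)$ and $(2,1)$ is therefore
$$\eta\begin{pmatrix}x+e_1&c_1\\-c_2&\beta x+\beta'v+e_2\end{pmatrix},$$
where $e_1,e_2$ are real constants, $\beta,\beta'>0$, and
$$c_1=\hat s_{2,1}M(1-a+a\delta)>0,$$
$$c_2=\hat s_{1,0}M\big(ta\delta-(1-a)\big)=\hat s_{1,0}\,\frac{M(1-a)(\delta-1)-\delta}{1+\delta}>0 .$$
Choose the real number $v$ so that $\beta'v+e_2=\beta e_1$. Then, locally uniformly in $x$,
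$$\eta^{-2}\det D\to d_{11}d_{20}\big[\beta(x+e_1)^2+c_1c_2\big].$$
The limit has nonreal zeros, so $\det D$ does too for small $\eta$. Fix such an $\eta$, and take $\varepsilon$ small enough that Step 2 applies and $1+\varepsilon\kappa<\delta$. ∎

### Proof of Theorem 3, part 1

*Step 1: An elementary inequality.* For $0<\sigma\le1$ and $\phi\ge0$,
$$|\sin\phi|\le(1-\sigma)\sin\phi\cos\phi+\sigma\phi+\frac{\sin^2\phi}{\pi\sigma}. \tag{5}$$
All terms except $\sigma\phi$ have period $\pi$, so we may assume $\phi\le\pi$. Put $J=\phi-\sin\phi\cos\phi$. The function $4J-\pi(1-\cos\phi)^2$ vanishes at $0$ and $\pi$. Its derivative is $2\sin^2\phi\,(4-\pi\tan(\phi/2))$, which is first positive and then negative. So the function is nonnegative, and
$$\sin\phi\,(1-\cos\phi)\le2\sin\phi\sqrt{J/\pi}\le\sigma J+\frac{\sin^2\phi}{\pi\sigma}.$$
This rearranges to (5).

*Step 2: The response of one listing type.* Fix $\theta$. Put $\sigma=s^*_\theta/\rho_\theta$, $r_\gamma=q_{\gamma\theta}(s^*)/\rho_\theta$, and
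$$D(z)=\sigma+\sum_\gamma r_\gamma G_{\gamma\theta}(z),\qquad L(z)=\sum_\gamma r_\gamma|G_{\gamma\theta}(z)| .$$
We claim that on $\operatorname{Re}z\ge0$,
$$D\ne0\qquad\text{and}\qquad L\le\Big(1-\sigma+\frac1{\pi\sigma}\Big)|D| . \tag{6}$$

Let $z=i\omega$ with $\omega>0$. For a stay of length $x$, put $\phi=\omega x/2$. Then $(1-e^{-zx})/z=(2/\omega)e^{-i\phi}\sin\phi$. Let $\nu$ be the image of the measure $(2/\omega)\sum_\gamma r_\gamma F_{\gamma\theta}$ under $x\mapsto\phi$. We have
$$D=\sigma+\int e^{-i\phi}\sin\phi\,d\nu,\qquad L\le\int|\sin\phi|\,d\nu,\qquad\int\phi\,d\nu=\sum_\gamma r_\gamma m_{\gamma\theta}=1-\sigma .$$
Integrating (5) gives
$$L\le(1-\sigma)\operatorname{Re}D+\frac{|\operatorname{Im}D|}{\pi\sigma}.$$
If $D$ were zero, then $L=0$ and hence $D=\sigma$, a contradiction. Negative $\omega$ follows by conjugation. At $z=0$ we have $D=1$ and $L=1-\sigma$. This proves (6) on the imaginary axis.

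For $\operatorname{Re}z>0$ we have $\operatorname{Re}(zD)\ge\sigma\operatorname{Re}z>0$. Thus $L/|D|$ is a sum of moduli of analytic functions, and so is subharmonic. It is continuous up to the axis, and it vanishes at infinity because $|G(z)|\le2/|z|$. The maximum principle gives (6).

*Step 3: Completing the proof.* Suppose $y$ solves (2) with $\operatorname{Re}z\ge0$, and let $U=\max_\gamma|u_\gamma|$. Equation (2) says $Dy_\theta=\sum_\gamma r_\gamma G_{\gamma\theta}u_\gamma$. By (6), with $\sigma_\theta=s^*_\theta/\rho_\theta$,
$$s^*_\theta|y_\theta|\le\big[(1-\sigma_\theta)s^*_\theta+\rho_\theta/\pi\big]U .$$
If $U>0$, then every $\gamma$ with a nonzero weight satisfies
$$|u_\gamma|\le\frac{\sum_\theta(1-\sigma_\theta)w_{\gamma\theta}s^*_\theta+\Omega/\pi}{1+\sum_\theta w_{\gamma\theta}s^*_\theta}\,U<U,$$
and every other $\gamma$ has $u_\gamma=0$. This is impossible, so $U=0$ and $y=0$. ∎

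### A ring experiment

The last two proofs share a construction. Fix an even $n$, a constant $A>0$, and constants $W_j>0$ for some odd offsets $0<j<n$. Control stays are *long*, of length $m$. Treated stays are *short*, of length $\tilde m$.

Take $a_C=1-\eta$ and $a_L=\eta$. Types on both sides are indexed by $k\in\mathbb Z_n$, with the following parameters. All unlisted weights are zero.

| | $\rho_k$ | $\lambda_k$ | $w_{kk}=\tilde w_{kk}$ | $w_{k,k-j}$ | $\tilde w_{k,k-j}$ |
|---|---|---|---|---|---|
| $k$ even | $1$ | $A/\eta$ | $\eta$ | $0$ | $W_j/\eta^4$ |
| $k$ odd | $\eta^3$ | $A\eta$ | $\eta^{-2}$ | $W_j$ | $W_j$ |

Then $\tilde w\ge w$ and $\Omega=\sum_jW_j+\eta$.

Call the listing group $(k,0)$ *active* for even $k$, and $(k,1)$ active for odd $k$. Let $\sigma_k$ be the available fraction of active group $k$. The total hazard of long stays at this group is
$$\frac{A}{1+\sum_jW_j\sigma_{k-j}}+O(\eta), \tag{7}$$
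uniformly in the state. For even $k$, the main term comes from treated customers of type $k$, and all other customers contribute $O(\eta)$. For odd $k$, the only long stays come from control customers of type $k$, who arrive at rate $A\eta^2$.

### Proof of Theorem 3, part 2

Take $n=4$, $m=1$, and the single offset $1$, with $W_1=W\in(\pi,\Omega_0)$. By Proposition 1 and Hurwitz's theorem, instability at $\tilde m=0$ persists for small $\tilde m>0$. So we set $\tilde m=0$.

*Step 1: The limit $\eta\to0$.* By (7), every limit point of the steady state solves
$$\frac1{\sigma_k}=1+\frac{A}{1+W\sigma_{k-1}}.$$
The argument of Proposition 1 shows that this system has a unique solution. By symmetry it is a constant $\sigma$. Put $h=A/(1+W\sigma)$, $p=W\sigma/(1+W\sigma)$, and $G(z)=(1-e^{-z})/z$.

On $\operatorname{Re}z>0$, the equations (2) for the active groups converge to
$$y_k+hG(z)(y_k-py_{k-1})=0. \tag{8}$$
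For even $k$, the inactive group has long-stay hazard $O(\eta)$, and its equation converges to $y_{(k,1)}=0$. For odd $k$, the inactive group has hazard $(h+o(1))/\eta$. Dividing its equation by $hG/\eta$ gives the limit $y_{(k,0)}=py_{k-1}$. The limiting determinant is therefore that of (8), and it suffices to find a root of (8) with $\operatorname{Re}z>0$.

*Step 2: The limit $A\to\infty$.* We have $h\to\infty$ and $\sigma=1/(1+h)$, so $hp=hW/(1+h+W)\to W$. Take $y_{k-1}=iy_k$ and put $c=h-ihp$. For $z\ne0$, equation (8) becomes
$$e^{-z}=1+z/c .$$
By Hurwitz's theorem, it has a solution $z\to2\pi i$. If $\operatorname{Re}z\le0$, then $|c+z|\ge|c|$. But in that case
$$|c+z|^2-|c|^2=2h\operatorname{Re}z-2hp\operatorname{Im}z+|z|^2\le4\pi(\pi-W)+o(1)<0 .$$
So $\operatorname{Re}z>0$ for large $A$. Fix such an $A$, then take $\eta$ small, and then $\tilde m$ small. ∎

### Proof of Theorem 4

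Take $n=14$, $m=9$, $W_1=e^A$, and $W_5=e^{0.6A}$. We let $A\to\infty$, choosing $\eta$ and then $\tilde m$ sufficiently small for each $A$. All $o(1)$ terms are uniform in time and in $k$. For convenience, the experiment starts at $t=1/2$.

*Step 1: The initial condition and the reduced dynamics.* Let $r_k$ be the rate of long bookings per unit mass of active group $k$. Let $f_k$ be the fraction of that group not in a long stay, and put $g_k=r_k/f_k$. Then
$$f_k(t)=1-\int_{t-9}^tr_k,\qquad f_k'(t)=r_k(t-9)-g_k(t)f_k(t). \tag{9}$$

We specify the initial condition through a booking history. For $t<1/2$, let $r_k(t)=Ae^{-A(t-l)}$ on each interval $[l,l+2]$ with $l\equiv k\pmod{14}$, and let $r_k=0$ elsewhere. Then $g_k=A$ on those intervals and $g_k=0$ elsewhere. Initially there are no short stays, and the inactive groups are fully available.

By (7), $g_k\le(1+o(1))A\le2A$. Hence $f_k>0$ and $f_k(t-x)\le e^{2Ax}f_k(t)$ for $x\ge0$. The hazard of short stays is at most a constant $C(A,\eta)$, so
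$$0\le f_k-\sigma_k\le C\tilde me^{2A\tilde m}f_k=o(1)f_k.$$
For $t\ge1/2$, equation (7) therefore gives
$$g_k=\frac{(1+o(1))A}{1+e^Af_{k-1}+e^{0.6A}f_{k-5}} . \tag{10}$$

*Step 2: The induction hypothesis.* Let $k$ range over $\mathbb Z$, so that it counts successive sell-outs around the ring. Put $Y_k=-A^{-1}\log f_k$ and $\delta=10^{-4}$. Note that $Y_k\ge0$ and $Y_k'\le1+o(1)$.

We claim that there are times $t_k$, with $t_k=k$ for $k\le0$ and $|t_k-t_{k-1}-1|\le3\delta$ for all $k$, such that:

- (i) $Y_k(t_k+u)\le0.06$ for $u\in[-4.9,\,0.05]$;
- (ii) $|Y_k(t_k+u)-u|\le\delta$ for $u\in[0.05,\,1.2]$;
- (iii) $Y_k(t_k+u)\ge1.1$ for $u\in[1.2,\,2.5]$, and $Y_k(t_k+u)\ge0.7$ for $u\in[2.5,\,8.2]$.

For $k\le-8$ these statements concern only the history. There $Y_k(k+u)$ is $o(1)$ on $[-4.9,0]$ and equals $\min(u,2)$ on $[0,9]$, so they hold.

Now let $k\ge-7$, and assume the claim for all smaller indices. Measure time by $x=t-t_{k-1}-1$. The variable $u$ for index $k-1$ is $x+1$. For indices $k-5$ and $k-14$, it is within $0.005$ of $x+5$ and $x+14$, respectively. Index $k-14$ refers to the same group as index $k$.

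*Step 3: Bounds on bookings.* The hypothesis and (10) give the following bounds.

| | Range of $x$ | From the hypothesis | Conclusion |
|---|---|---|---|
| (a) | $[-13.91,\,-9]$ | $Y_k\ge0.08$ | $r_k\le2Ae^{-0.08A}$ |
| (b) | $[-9,\,-5.85]$ | $Y_k\ge0.7$, $Y_{k-5}\le0.06$ | $r_k\le2Ae^{-1.24A}$ |
| (c) | $[-5.85,\,-0.79]$ | $Y_{k-1}\le0.22$ | $r_k\le2Ae^{-0.78A}$ |
| (d) | $[-0.79,\,-2\delta]$ | $Y_{k-1}\le1-\delta$ | $r_k\le2Ae^{-\delta A}$ |
| (e) | $[2\delta,\,1.21]$ | $Y_{k-1}\ge1+\delta$, $Y_{k-5}\ge0.7$ | $g_k=(1+o(1))A$ |

These conclusions also hold at times $t<1/2$, where (10) is unavailable. Row (a) uses only $g_k\le2A$. The other rows meet such times only if $k\le10$. If $k\le1$, then $x=t-k$. If $2\le k\le10$, then $|x-(t-k)|<0.005$ and $t-k<-1.5$. In both cases, the history has $g_k=0$ in rows (b)–(d) and $g_k=A$ in row (e).

*Step 4: Closing the induction.* By (9) and rows (a)–(d), $f_k=1-o(1)$ for $x\in[-4.91,-2\delta]$. Since $Y_k'\le1+o(1)$, the value $Y^\circ$ of $Y_k$ at $x=2\delta$ lies in $[0,4\delta+o(1)]$. Set
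$$\Delta=2\delta-Y^\circ,\qquad t_k=t_{k-1}+1+\Delta .$$
Then $|\Delta|\le3\delta$, and the history gives $\Delta=0$ when $k\le0$. The variable for index $k$ is $u=x-\Delta$. The same derivative bound proves (i).

For $x\in[2\delta,1.21]$, solve the differential equation in (9) using rows (b) and (e):
$$f_k=e^{-A(x-\Delta+o(1))}+O(Ae^{-1.24A}).$$
The first term dominates, which proves (ii).

After $u=1.2$, the fraction $f_k$ can increase only through the release term $r_k(t-9)$. Up to $u=2.5$, this term is bounded by row (b). Up to $u=8.2$, it is bounded by rows (b) and (c). This proves (iii) for large $A$.

*Step 5: Completing the proof.* Each active group has $f_k\le e^{-0.04A}$ for $8.15$ time units in every cycle, and a cycle lasts at most $14.005$. Its long-run occupied fraction is therefore at least $0.58-o(1)$. By (9), its long-run booking rate per unit mass is at least one ninth of this. The even active groups consist of control listings and carry all but a fraction $O(\eta)$ of the total mass.

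In steady state, $f_k(1+9g_k)=1$, and both (10) and $\sigma_k=(1-o(1))f_k$ remain valid. At an index minimizing $f_k$,
$$1-f_k=9g_kf_k\le18Ae^{-A}f_k/f_{k-1}\le18Ae^{-A}.$$
So the steady-state occupied fraction is $o(1)$. The same holds for $Q^*_{00}+Q^*_{10}$, which is one ninth of the occupied mass of control listings. Taking $A$ large proves the theorem. ∎
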